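# One Rate per User: Efficiency Loss When the Network Chooses the Routes

Claude

*Autonomous unpublished manuscript*

*Abstract*—The Cournot mechanism of Johari and Tsitsiklis asks each user for a rate on every available path, and retains 2/3 of the maximal aggregate surplus when marginal costs are affine. We ask what remains of this guarantee when each user names only a total rate, which the network routes at minimum cost and prices at marginal cost. We assume affine marginal costs and concave utilities throughout. If all paths of each user have the same price in the empty network, then every pure or mixed Nash equilibrium retains at least 1/2 of the maximal surplus, on any network. Under the same condition, the exact worst case for pure equilibria on parallel links is 0.517…, so the bound 1/2 is nearly tight. Without that condition, the worst case is $(3+o(1))/\ln\kappa$ as $\kappa\to\infty$, where $\kappa$ is the largest ratio between the slopes of two routings of one user. The number of paths also has a threshold: every equilibrium retains at least 1/8 when each user has at most two paths, but no positive constant is possible with three.

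*Index Terms*—Congestion pricing, Cournot games, multipath routing, price of anarchy.

## I. INTRODUCTION

We study congestion pricing in a network whose users do not choose their routes. Each user has a utility function and each link has a cost function. The *aggregate surplus* of an allocation is total utility less total cost, and its *efficiency* is the ratio of this surplus to the largest one possible.

The pricing schemes of Kelly and coworkers [2], [3] are efficient when users take prices as given. Johari and Tsitsiklis [1] gave a scalable scheme that also performs well when users anticipate prices. Each user chooses a rate on each of its paths and pays the marginal cost of that path. With affine marginal costs, every pure Nash equilibrium has efficiency at least 2/3. Their scheme moves the user's decision from links to paths. However, a user may have exponentially many paths, and in many networks it is the operator who decides how to use them.

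We therefore take one further step: each user chooses one rate and sees one price. If price taking users are to reach an efficient allocation, the network must route at minimum cost and charge marginal cost. A price anticipating user then foresees how the network will reroute its own traffic and everyone else's. Its payoff need not be concave, and the reduction to a single link used in [1] no longer applies.

The outcome depends on the *base cost* of a path, which is its price in the empty network. All of the following results assume affine marginal costs and concave utilities.

1. Suppose that all paths of each user have the same base cost. This holds when marginal costs are linear, and when links have a common base cost and each user's paths have equal hop counts. Then every pure or mixed equilibrium has efficiency at least 1/2, on any network (Theorem 6). On parallel links, the exact worst case over pure equilibria is $0.517\ldots$ (Theorem 5).
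2. With arbitrary base costs, the worst case efficiency is asymptotic to $3/\ln\kappa$, for a slope ratio $\kappa$ defined in Section V (Theorem 7).
3. With arbitrary base costs and at most two paths per user, efficiency is at least 1/8. With three paths per user, it can be arbitrarily close to zero (Theorems 8 and 9).

The closest earlier work is by Pang *et al.* [4]. They study platforms that distribute each firm's total output over $m$ markets, a sellers' version of our model on parallel links, and show that the price of anarchy can grow as $\Omega(m)$. Thus the possibility of unbounded loss on parallel links is known. Our contributions are the guarantees for general networks, the sharp dependence on slopes, and the threshold at three paths.

Tsitsiklis and Xu [5] treat a single market with convex demand. Their bound rests on first-order conditions and decays in inverse proportion to a ratio of slopes. We use large deviations by a user as well, which is what makes a logarithmic bound possible. Other extensions of [1] change the cost sharing rule or the cost class, and leave routing with the users [6], [7]. Market makers that control transport between Cournot markets are studied in [8]. Two standard ideas enter our proofs: summing the inequalities given by unilateral deviations [9], [10], and the equal revenue curve of auction theory [11].

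Section II defines the mechanism. Sections III and IV treat equal base costs, first on parallel links and then on general networks. Section V treats arbitrary base costs.

## II. THE MECHANISM

There are $J$ links and $N$ users. As in [1], a path is a nonempty set of links, and each user has a nonempty set of paths. We identify a path with its incidence vector, and let $K_n$ be the convex hull of the paths of user $n$. Routing a rate $x_n$ means choosing a vector of link loads $v_n\in x_nK_n$.

*Assumption 1:* Each utility function $U_n$ is concave, nondecreasing, and continuously differentiable on $[0,\infty)$, with $U_n(0)\ge0$.

*Assumption 2:* Link $j$ has marginal cost $p_j(f_j)=a_jf_j+b_j$ at load $f_j$, where $a_j>0$ and $b_j\ge0$.

Both assumptions are in force throughout. We write $v\cdot w$ for the ordinary inner product, and set
$$\langle v,w\rangle=\sum_j a_jv_jw_j,\qquad \|v\|^2=\langle v,v\rangle .$$
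The total cost is $C(f)=b\cdot f+\frac12\|f\|^2$. A vector $k\in K_n$ has *base cost* $b\cdot k$ and *slope* $\|k\|^2$.

Each user announces a rate $x_n\ge0$. The network solves
$$\Gamma(x)=\min\Big\{C\Big(\sum_n v_n\Big): v_n\in x_nK_n\text{ for all }n\Big\}.$$
By strict convexity, the optimal total load $f(x)$ is unique. User $n$ is charged the price of its cheapest path, so its price and payoff are
$$\lambda_n(x)=\min_{k\in K_n}p(f(x))\cdot k,\qquad Q_n(x)=U_n(x_n)-x_n\lambda_n(x).$$
When each user has one path, this is the mechanism of [1].

*Lemma 1:*

(a) A routing has minimum cost if and only if every user is sent only on its cheapest paths.

(b) The maps $f$ and $\lambda$ are continuous, $\Gamma$ is convex with gradient $\lambda$, and
$$\Gamma(x')\ge\Gamma(x)+\lambda(x)\cdot(x'-x)+\tfrac12\|f(x')-f(x)\|^2. \tag{1}$$

(c) Suppose that $x_n$ alone is raised by $h>0$. Let $\Delta$ and $\delta$ be the changes in $f$ and $\lambda_n$. Then $\|\Delta\|^2\le\delta h$. If $k\in K_n$ was cheapest before the change, then $0\le\delta\le\|k\|^2h$.

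*Proof:* Part (a) is the first-order condition. Write $f=f(x)$ and $f'=f(x')$. We have $p(f)\cdot f=\lambda(x)\cdot x$ and $p(f)\cdot f'\ge\lambda(x)\cdot x'$, so expanding $C$ about $f$ gives (1). Adding (1) to the same inequality with $x,x'$ exchanged gives
$$\|f'-f\|^2\le(\lambda(x')-\lambda(x))\cdot(x'-x).$$
Since also $|\lambda_n(x')-\lambda_n(x)|\le\max_{k\in K_n}\|k\|\,\|f'-f\|$, both maps are Lipschitz, and (b) follows. For (c), the last display gives $\|\Delta\|^2\le\delta h$, and then $\delta\le\langle\Delta,k\rangle\le\|k\|\sqrt{\delta h}$. ∎

A *competitive equilibrium* is a vector $x$ at which each $x_n$ maximizes $U_n(t)-t\lambda_n(x)$ over $t\ge0$. A *Nash equilibrium* is a pure or mixed equilibrium of the game with payoffs $Q_n$.

*Proposition 2:* Competitive equilibria exist and are efficient. A Nash equilibrium exists, possibly in mixed strategies.

*Proof:* By Lemma 1(b), the competitive equilibria are the maximizers of $\sum_nU_n(x_n)-\Gamma(x)$. A maximizer exists because costs grow quadratically. Next, $x_n\lambda_n(x)\ge x_n^2\min_{k\in K_n}\|k\|^2$, so all rates above some constant are strictly dominated by zero. Payoffs are continuous, and a game with compact strategy intervals and continuous payoffs has a mixed equilibrium [12]. ∎

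The mechanism is essentially forced. Consider any rule that maps rates to a routing and to unit prices, and that has an efficient competitive equilibrium for all utilities. Given a positive vector $x$, choose strictly concave utilities with $U_n'(x_n)=\lambda_n(x)$. Then $x$ is the only efficient rate vector. The rule must therefore route $x$ at minimum cost and charge $\lambda(x)$.

Now fix a Nash equilibrium, with expected aggregate surplus $S$. For each $x$, let $(v_n)$ be the minimum cost routing of least norm. Total payments equal $b\cdot f+\|f\|^2$, so
$$S=\sum_n\mathbb E[Q_n]+\tfrac12\mathbb E\|f\|^2. \tag{2}$$
Fix also an efficient allocation, with rates $z_n$, loads $w_n$, total load $f^*$, and surplus $S^*$. Since loads are nonnegative,
$$\|v_n\|^2\le\langle f,v_n\rangle,\qquad \sum_n\|v_n\|^2\le\|f\|^2,\qquad\sum_n\|w_n\|^2\le\|f^*\|^2. \tag{3}$$

Our bounds are proved one user at a time, with the following notation. Fix a user, drop its index, and condition on its rate being a best response $d$. Expectations are then taken over the rates of the other users.

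- $f(t)$ and $\lambda(t)$ are the total load and the user's price when it chooses rate $t$, and $\bar\lambda(t)=\mathbb E\lambda(t)$.
- $f=f(d)$, $p=p(f)$, and $v$ is the user's own load at rate $d$.
- $\lambda_0=\bar\lambda(d)$, and $Q=U(d)-\lambda_0d\ge0$ is the user's payoff.

Note that $\mathbb E[p\cdot w]\ge\lambda_0z$. Whenever we sum over users, we also average over their equilibrium rates.

*Lemma 3:* At least one of the following holds.

(i) $U(z)\le Q+\lambda_0z$.

(ii) $0<d<z$, and there is $\alpha>\lambda_0$ such that, with $u=(\alpha-\lambda_0)d$,
$$U(z)=Q-u+\alpha z,\qquad u\le Q,\qquad u\le\mathbb E\|v\|^2, \tag{4}$$
$$\bar\lambda(t)\ge\alpha-u/t\qquad\text{for }d\le t\le z. \tag{5}$$

*Proof:* If $z\le d$, then $U(z)\le Q+z\bar\lambda(z)\le Q+\lambda_0z$. Otherwise let $\alpha=(U(z)-U(d))/(z-d)$. If $\alpha\le\lambda_0$, then (i) holds, so suppose that $\alpha>\lambda_0$.

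Concavity gives $U(t)\ge U(d)+\alpha(t-d)$ on $[d,z]$. Since $d$ is a best response, $t(\alpha-\bar\lambda(t))\le u$ on this interval, which is (5). If $d=0$, this would give $\lambda_0\ge\alpha$ by continuity, so $d>0$.

The equality in (4) restates the definition of $\alpha$. Concavity also gives $Q-u=U(d)-\alpha d\ge0$. Finally, (5) and Lemma 1(c) with $k=v/d$ give
$$\frac{u(t-d)}{td}\le\bar\lambda(t)-\lambda_0\le\frac{t-d}{d^2}\,\mathbb E\|v\|^2 .$$
Divide by $t-d$ and let $t\downarrow d$. ∎

## III. PARALLEL LINKS

In this section and the next, we add the following assumption.

*Assumption 3:* For each $n$, all paths of user $n$ have the same base cost $\beta_n$.

Replacing $b$ by $0$ and $U_n(x_n)$ by $U_n(x_n)-\beta_nx_n$ then changes neither routings, payoffs, nor surplus. Lemma 3 does not use monotonicity of utilities, so we may take $b=0$. In case (ii) we then have
$$u\le\mathbb E\|v\|^2\le\mathbb E\langle f,v\rangle=\lambda_0d,\qquad\text{and hence}\qquad\alpha\le2\lambda_0. \tag{6}$$

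The next lemma applies to every network. It reduces an efficiency bound to the construction of one vector for each user. We write $y_+=\max(y,0)$.

*Lemma 4:* Let $b=0$ and $0.5\le\rho\le0.52$. Suppose that, whenever case (ii) holds with $z>5d/2$, there is a vector $\pi\ge0$, possibly depending on the other users' rates, such that
$$\mathbb E\langle\pi,w\rangle\ge\alpha z,\qquad H:=\mathbb E\sum_ja_j(\rho\pi_j^2-f_j^2)_+\le2u. \tag{7}$$
Then $S\ge\rho S^*$.

*Proof:* We first show that in every case some $\pi\ge0$ satisfies
$$U(z)\le Q/\rho+\mathbb E\langle\pi,w\rangle-H/(2\rho). \tag{8}$$
When (7) is available, (8) follows from (4). In the remaining cases, take $\pi=\theta f$ with $\theta=\rho^{-1/2}$. Then $H=0$ and $\mathbb E\langle\pi,w\rangle\ge\theta\lambda_0z$, which settles case (i). In case (ii) with $z\le5d/2$, (6) gives
$$(\alpha-\theta\lambda_0)z\le(2-\theta)(\alpha-\lambda_0)z\le\tfrac52(2-\theta)u\le\theta^2u,$$
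and (8) again follows from (4).

Let $\pi_n$ be the vector of user $n$, and let $\bar\pi_j=\max_n\pi_{nj}$. At each link,
$$\sum_n\pi_{nj}w_{nj}\le\tfrac12(f_j^*)^2+\tfrac12\bar\pi_j^2,\qquad \rho\bar\pi_j^2\le f_j^2+\sum_n(\rho\pi_{nj}^2-f_j^2)_+ .$$
Summing (8) over users and using (2) gives $S^*\le S/\rho$. ∎

A network has *parallel links* if every path is a single link. Different users may have access to different links. Let $r=1.8086\ldots$ be the positive root of $4r^3=3(r+1)^2$, and define
$$\rho_0=\frac{r^2+r-1}{(r+1)^2}=0.5171\ldots.$$

*Theorem 5:* Suppose that Assumptions 1–3 hold and that the network has parallel links. Then every pure Nash equilibrium satisfies $S\ge\rho_0S^*$. The constant is tight, even for two links, linear marginal costs, and linear utilities.

*Proof:* We first show that raising a rate lowers no link price. Let $G$ be the set of links whose price falls. A user who used a link of $G$ before the change has a lower price afterwards, and is then sent only on links of $G$. Thus the total load on $G$ does not fall, and $G$ is empty.

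We next verify (7). Choose the unit of money so that $\alpha=1$. Then $\lambda_0\ge1/2$ by (6). Put
$$\sigma=\frac r{r+1},\qquad\mu=1-\frac1{2r},$$
so that $\sigma<\mu$ and $\rho_0=2\sigma\mu-\sigma^2\le\mu^2$. Let $I$ be the user's set of links. Take $\pi_j=1/a_j$ on $I$ and $\pi_j=0$ elsewhere. Then
$$\langle\pi,w\rangle=z,\qquad H=\sum_{j\in I}(\rho_0-p_j^2)_+/a_j .$$
If $\lambda_0\ge\mu$, then $H=0$. Otherwise the rate $t=2ru$ lies in $(d,rd]$, and (5) gives $\lambda(t)\ge\mu$. Moving to this rate adds $t-d$ to the total load, lowers no load, and leaves every link of $I$ with price at least $\mu$. Hence
$$\sum_{j\in I}(\mu-p_j)_+/a_j\le2ru-d .$$

For every $y\ge0$, we have
$$(\rho_0-y^2)_+\le2\sigma(\mu-y)_+-(\sigma-y)_+^2 .$$
This is an equality for $y\le\sigma$, and a tangent line bound for $y>\sigma$. The links that carry the user's traffic have price $\lambda_0$ and total load at least $d$, so their values $1/a_j$ sum to at least $d/\lambda_0$. It follows that $H-2u\le d\,h(\lambda_0)$, where
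$$h(y)=(4\sigma r-2)(1-y)-2\sigma-(\sigma-y)_+^2/y .$$
Direct calculation gives
$$h(1/2)=\frac{4r^3-3(r+1)^2}{2(r+1)^2}=0 .$$
For $y\ge1/2$, we have $h'(y)\le-(4\sigma r-2)+4\sigma^2-1<0$. Thus $H\le2u$, and Lemma 4 gives the bound.

For tightness, let $c=r^2-1$, $p_1(f_1)=f_1$, and $p_2(f_2)=f_2/c$. One user has access to both links, has utility $x$, and chooses rate $1/2$. A further $M\ge5$ users have access only to link 2. Each has utility $\sigma(1+1/M)x$ and chooses rate $c\sigma/M$.

If one of the latter users chooses rate $t$, link 2 still has price above $1/2$, so the first user stays on link 1. The deviating user's payoff is $t(2\sigma/M-t/c)$, which is maximized at $c\sigma/M$. The first user faces the price $\min\{t,(t+c\sigma)/r^2\}$. Its payoff is
$$\max\{t(1-t),\;t(r-t)/r^2\}\le1/4,$$
with equality at $t=1/2$. The profile is therefore a Nash equilibrium.

As $M\to\infty$, its surplus tends to $3/8+c\sigma^2/2$. Serving the first user alone gives $S^*\ge r^2/2$. The ratio of these two numbers is $3/(4r^2)+(r-1)/(r+1)=\rho_0$. ∎

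In this example, the first user would buy some rate on link 2 if it controlled its own routing. It does not do so here, because the network will not use link 2 until the price of all its traffic on link 1 has been driven up.

## IV. GENERAL NETWORKS

In a general network, raising one rate can lower some link prices and raise those of paths that the user is not yet using. The proof of Theorem 5 then fails. We use (1) instead, which limits how far the entire load vector can move.

*Theorem 6:* Suppose that Assumptions 1–3 hold. Then, on any network, every pure or mixed Nash equilibrium satisfies $S\ge\frac12S^*$.

*Proof:* We verify (7) with $\rho=1/2$. Again take $\alpha=1$, so that $1/2\le\lambda_0<1$ and $u=(1-\lambda_0)d$. Let
$$\mu=1-\frac{2u}{5d}=\frac35+\frac25\lambda_0\ge\frac45 .$$
By (5), there is a smallest $t\in(d,5d/2]$ with $\bar\lambda(t)=\mu$. Put $g=f(t)$ and $\pi=g/\mu$. Since $\langle g,w\rangle\ge z\lambda(t)$, the first part of (7) holds. We bound $H$ in three steps.

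*Step 1: The load moves little.* Apply (1) with $x$ corresponding to rate $t$ and $x'$ to rate $d$. Together with (5), this gives
$$\tfrac12\mathbb E\|g-f\|^2\le\int_d^t(\mu-\bar\lambda(s))\,ds\le\int_d^{5d/2}\Big(\frac us-\frac{2u}{5d}\Big)ds=u\Big(\ln\frac52-\frac35\Big).$$
Hence $\mathbb E\|g-f\|^2\le0.64\,u$.

*Step 2: Part of the movement is on the user's own links.* Let $\gamma=1/(2\mu^2)<1$. Since $v\in dK$, we have $\mathbb E\langle\gamma g-f,v\rangle\ge(\gamma\mu-\lambda_0)d$. By (6) and the Cauchy–Schwarz inequality,
$$\mathbb E\|(\gamma g-f)_+\|^2\ge(\gamma\mu-\lambda_0)_+^2\,\frac d{\lambda_0}\ge8\gamma u\,\big(\tfrac12-\lambda_0\mu\big)_+^2 .$$
The last step uses $d/\lambda_0=u/(\lambda_0(1-\lambda_0))\ge4u$. The inequality $y_+^2\ge y/5-1/100$ now gives
$$\mathbb E\|(\gamma g-f)_+\|^2\ge\gamma u\,(0.72-1.6\lambda_0\mu).$$

*Step 3: Combining the estimates.* At each link,
$$(1-\gamma)(\gamma g_j^2-f_j^2)=\gamma(g_j-f_j)^2-(\gamma g_j-f_j)^2 .$$
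If $\gamma g_j\ge f_j$, the left side is nonnegative. Otherwise its positive part is at most $\gamma(g_j-f_j)^2$. In both cases,
$$(1-\gamma)(\gamma g_j^2-f_j^2)_+\le\gamma(g_j-f_j)^2-(\gamma g_j-f_j)_+^2 .$$
Since $\rho\pi_j^2=\gamma g_j^2$, Steps 1 and 2 yield
$$(1-\gamma)H\le\gamma u\,(1.6\lambda_0\mu-0.08).$$
Finally, $4\mu^2-1.6\lambda_0\mu=2.4\mu\ge1.92$. The right side is therefore at most $\gamma u(4\mu^2-2)=2(1-\gamma)u$. Thus $H\le2u$. ∎

By Theorems 5 and 6, the worst case efficiency under Assumption 3, over all networks, lies between $1/2$ and $\rho_0<0.518$.

## V. UNEQUAL BASE COSTS

We now drop Assumption 3. Define the *slope ratio*
$$\kappa=\max_n\frac{\max_{k\in K_n}\|k\|^2}{\min_{k\in K_n}\|k\|^2}.$$
It depends on neither the utilities nor the base costs.

*Theorem 7:* Suppose that Assumptions 1 and 2 hold. Then every pure or mixed Nash equilibrium satisfies
$$S^*\le\Big(3+\sqrt{\tfrac13\ln\kappa}\Big)^2S .$$
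The leading term is tight: for each integer $\kappa\ge2$, there is an instance with slope ratio $\kappa$ and a pure Nash equilibrium such that $S^*\ge\frac13(\ln\kappa)S>0$.

*Proof:* Consider case (ii). When the user moves from $d$ to $z$, the network could leave all other traffic in place and replace $v$ by $w$. By Lemma 1(b) and (5),
$$\alpha(z-d)-u\ln\frac zd\le\int_d^z\bar\lambda(t)\,dt\le\mathbb E\big[p\cdot(w-v)+\tfrac12\|w-v\|^2\big].$$
We have $\mathbb E[p\cdot v]=\lambda_0d$ and $\|w-v\|^2\le\|w\|^2+\|v\|^2$. Also, (4) gives $(z/d)^2\le\kappa\|w\|^2/u$. Using $\ln y\le y/e$ with $y=\|w\|/\sqrt u$, we obtain
$$U(z)\le Q+\frac u2\ln\kappa+\frac{\sqrt u\,\|w\|}e+\mathbb E[p\cdot w]+\tfrac12\|w\|^2+\tfrac12\mathbb E\|v\|^2. \tag{9}$$
In case (i), (9) holds with $u=0$.

By (2)–(4), we have $\sum_n\mathbb E u_n\le2S/3$ and $\mathbb E\|f\|^2\le2S$. Scaling the efficient allocation down cannot improve it, so $\sum_nU_n(z_n)\ge b\cdot f^*+\|f^*\|^2$. Hence $\|f^*\|^2\le2S^*$. Now sum (9), use (3) and $p\cdot f^*=b\cdot f^*+\langle f,f^*\rangle$, and apply the Cauchy–Schwarz inequality:
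$$S^*\le\Big(1+\frac13\ln\kappa\Big)S+\Big(2+\frac2{e\sqrt3}\Big)\sqrt{SS^*}.$$
The last coefficient is below $5/2$. Solving the quadratic inequality in $\sqrt{S^*}$ gives the bound.

For tightness, take one user with utility $x$, and $\kappa$ parallel links with
$$a_j=1,\qquad b_j=1-(\sqrt j-\sqrt{j-1}).$$
The slope ratio is $\kappa$. The $b_j$ are increasing, so the price at rate $t$ is $\min_i\big(t+\sum_{j\le i}b_j\big)/i$. The payoff is therefore $\max_i t(\sqrt i-t)/i\le1/4$, with equality at $t=1/2$. This equilibrium has $S=3/8$, whereas
$$S^*=\tfrac12\sum_{j\le\kappa}(\sqrt j-\sqrt{j-1})^2\ge\tfrac18\ln\kappa .\qquad∎$$

If all $a_j$ are equal, then $\kappa\le J^2$. The worst case efficiency for $J$ links of equal slope is therefore $\Theta(1/\log J)$.

The preceding example, like the parallel market examples of [4], gives the user a growing number of alternatives. This suggests limiting the number of paths instead of the slopes. Such a limit works for two paths and fails for three.

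*Theorem 8:* Suppose that Assumptions 1 and 2 hold and that each user has at most two paths. Then every pure or mixed Nash equilibrium satisfies $S\ge\frac18S^*$.

*Proof:* Consider case (ii). Let the paths be $k_1,k_2$, with $\|k_1\|\ge\|k_2\|$ and possibly $k_1=k_2$. Put $R=\mathbb E\langle f,v\rangle$. By (4), $u\le d^2\|k_1\|^2$, so
$$\alpha=\lambda_0+u/d\le\mathbb E[p\cdot k_1]+\|k_1\|\sqrt u. \tag{10}$$
We claim that, for $0<t\le z$,
$$\alpha-u/t\le\mathbb E[p\cdot k_2]+\|k_2\|\sqrt{u+R}+\|k_2\|^2t. \tag{11}$$
For $t\le d$, the left side is at most $\lambda_0$, and the claim is immediate. For $t>d$, use (5) to choose $t'\in(d,t]$ with $\bar\lambda(t')=\alpha-u/t$. Put $\delta=\lambda(t')-\lambda(d)\ge0$, so that $\mathbb E\delta\le u/d$.

Fix the other users' rates. Let $t_1$ be the first rate in $[d,t']$ at which $k_2$ is cheapest, or $t'$ if there is none. Let $\Delta=f(t_1)-f$. By Lemma 1(c),
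$$\lambda(t')\le p\cdot k_2+\|k_2\|\,\|\Delta\|+\|k_2\|^2t .$$
If $t_1>d$, the user is sent only on $k_1$ at rates in $[d,t_1)$. By continuity, $f(t_1)\ge t_1k_1$ and $k_1$ is cheapest at $t_1$. Thus
$$t_1\|k_1\|^2\le\langle f(t_1),k_1\rangle\le\langle f,v\rangle/d+\delta .$$
Lemma 1(c) then gives
$$\|\Delta\|^2\le\delta\,\big(\langle f,v\rangle/d+\delta\big)/\|k_1\|^2,$$
which also holds if $t_1=d$. By the Cauchy–Schwarz inequality,
$$\mathbb E\|\Delta\|\le\frac{\sqrt{u(u+R)}}{d\|k_1\|}\le\sqrt{u+R}.$$
This proves (11).

Write $w=y_1k_1+y_2k_2$, with $y_1,y_2\ge0$ and $y_1+y_2=z$. Multiply (10) by $y_1$. If $y_2>0$, add $y_2$ times (11) at $t=y_2/4$. Using (4) and $\sum_iy_i^2\|k_i\|^2\le\|w\|^2$, we obtain
$$U(z)\le4Q+\mathbb E[p\cdot w]+\|w\|\sqrt{2Q+R}+\tfrac14\|w\|^2 .$$
This inequality also holds in case (i). Summing over users and using (2) and (3) gives
$$S^*\le4\sum_n\mathbb EQ_n+\mathbb E\langle f,f^*\rangle+\|f^*\|\sqrt{2S}-\tfrac14\|f^*\|^2 .$$
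Now $\langle f,f^*\rangle\le2\|f\|^2+\frac18\|f^*\|^2$ and $\|f^*\|\sqrt{2S}\le4S+\frac18\|f^*\|^2$. Hence $S^*\le8S$. ∎

*Theorem 9:* For each integer $L\ge3$, there is an instance satisfying Assumptions 1 and 2, with at most three paths per user and $2^{O(L)}$ links, that has a pure Nash equilibrium with $0<S\le(448/L)S^*$.

*Proof:* Each main user will have a private path, a valuable direct path, and a decoy. As the user raises its rate, the network sends it onto the decoy. This displaces other traffic onto the direct path, which becomes too expensive before it is ever used. The decoy links are shared widely enough that they contribute little surplus.

*Construction.* Let $Z=2^L$, and choose a prime $P\in[Z^2,2Z^2]$. Consider the $P^2$ points and $P^2$ nonvertical lines of the plane over $\mathbb F_P$. Each point lies on $P$ lines, each line has $P$ points, and two lines share at most one point. Set
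$$\alpha=2Z-1,\qquad\gamma=\frac1{4PZ},\qquad\epsilon=\frac1{4P^2Z^2L}.$$
The links are as follows, with prices given as functions of the load $y$.

- Each line has a *chain* of $Z$ links, each of price $y/(PZ)$.
- Each line has, for each level $i=1,\ldots,L$, a *toll link* of price $\epsilon y+(2^i\alpha-1)/(PZ)$.
- Each point $n$ has a *private link* of price $y+\alpha-8$, an *access link* of price $\epsilon y+\alpha-\gamma$, and a link $T_n$ of price $\epsilon y$.

Each point $n$ is a *main user* with utility $\alpha x$. Its private path is its private link. Its direct path consists of its access link and $T_n$. Its decoy is the union of the $P$ chains of the lines through $n$.

For each line and level $i$, divide the chain into consecutive segments of $2^i$ links. Each segment has a *helper* with two paths. One is the segment itself. The other is a *detour*, consisting of the level $i$ toll link of the line and the links $T_m$ of all points $m$ on the line.

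Let each main user choose rate $4$, and each level $i$ helper rate $2^i$. Send main users on their private paths, at price $\alpha-4$, and helpers on their segments. Every chain link then has load $\sum_i2^i=\alpha-1$. Each user is on its strictly cheapest path, so this routing has minimum cost.

*Helpers.* Consider a helper with rate $x=2^i$, segment slope $A=2^i/(PZ)$, and current price $\lambda$. If it lowers its rate, segments become cheaper and each decoy price falls by at most $Ax\le1$. The choice of paths is therefore unchanged. By strictness, it is also unchanged up to rate $x+\eta$, for some $\eta>0$.

Give the helper a utility that satisfies Assumption 1, equals $(\lambda+Ax)t$ on $[0,x]$, and is constant beyond $x+\eta$. On $[0,x+\eta]$ its payoff is at most $At(2x-t)$, with equality at $x$. Beyond $x+\eta$ its payoff is nonincreasing. Thus $x$ is a best response, with payoff $Ax^2$.

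*Main users.* Suppose that main user $n$ chooses rate $t$. Consider a restricted routing problem in which $n$ may use its private path and its decoy, the helpers on lines through $n$ may use both of their paths, and everyone else is held in place.

This problem is symmetric under permutations of the lines through $n$, and under permutations of a chain that preserve its system of segments. Since optimal loads are unique, all links of the decoy have a common load $h$. The price of the decoy is also $h$.

For a level $i$ helper on a line through $n$, the price of its segment less the base cost of its detour is
$$\frac{1-2^i(\alpha-h)}{PZ}.$$
The helpers of one line have total rate $LZ$. The price of a detour therefore exceeds its base cost by at most
$$\epsilon\big(PLZ+(P-1)LZ+Z\big)\le\frac1{2PZ}.$$
We draw two conclusions about the helpers on lines through $n$.

(A) A level $i$ helper uses its detour only if $2^i(\alpha-h)\le1$.

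(B) If $\alpha-h<1/(2Z)$, all of these helpers use only their detours.

By (A), $h<\alpha-1$ would leave every helper on its segment, which is impossible at such a load. Hence $h\ge\alpha-1$.

Write the user's price in the restricted problem as $\alpha-s$, and suppose that $s\ge0$. We check that the restricted routing is optimal in the full problem. Every user held in place is still on a cheapest path. The direct path of $n$ has price at least $\alpha-\gamma$, which suffices if $s\ge\gamma$. If $s<\gamma$, then $\alpha-h\le s<1/(2Z)$. By (B), link $T_n$ then has price $\epsilon PLZ=\gamma$, and the direct path has price $\alpha$. By Lemma 1(a), the true price is thus $\alpha-s$. By continuity and monotonicity, any rate whose restricted price exceeds $\alpha$ has true price at least $\alpha$, and gives no positive payoff.

It remains to bound the payoff $st$ when $s>0$. If the decoy is unused, the payoff is $t(8-t)\le16$, with equality at $t=4$. If the decoy is used, then $s=\alpha-h\le1$. By (A), the helper traffic displaced from each decoy link is at most $\sum_{i:2^i\le1/s}2^i\le2/s$. The user therefore sends at most $1+2/s$ on the decoy and at most $8$ on its private path. Its payoff is at most $9s+2\le11$. The profile is a Nash equilibrium.

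*Surplus.* In (2), each main user contributes $16$ and each private link contributes $8$. Each chain contributes $(\alpha-1)^2/(2P)\le2$, and its helpers contribute $\sum_i4^i/P\le2$. Hence $0<S\le28P^2$.

The direct paths are disjoint, and each has slope $2\epsilon$ and base cost $\alpha-\gamma$. Using only these paths gives
$$S^*\ge P^2\,\frac{\gamma^2}{4\epsilon}=\frac{P^2L}{16}.$$
Finally, the number of links is $P^2(Z+L+3)=2^{O(L)}$. ∎

## VI. CONCLUSION

We have measured the cost of moving the routing decision from the users to the network, for affine marginal costs and concave utilities. When each user's paths have equal base costs, the guarantee of 2/3 in [1] falls, but remains at least 1/2 on every network. With unequal base costs, the worst case is governed by the logarithm of the slope ratio. A limit of two paths per user restores a constant guarantee, while a limit of three does not.

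Two constants remain open. Under Assumption 3, we have not determined where in $[1/2,\rho_0]$ the worst case for general networks lies. We also do not claim that the bound 1/8 for two paths is tight. Finally, Theorem 9 uses the freedom, present in [1], to treat any set of links as a path. It would be interesting to know which graph structures exclude its indirect congestion.
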